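# A Short Proof of Consistency in Logspline vs. Parametric Model Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An information criterion with penalty $a(n)$ per parameter can be used to choose between a fixed parametric model and a logspline model with $J_1\to\infty$ parameters. Joo, Casella and Wells (2006) showed that the choice is consistent when $J_1=o(n^{0.5-\delta})$, $a(n)J_1/n\to0$ and $a(n)\to\infty$. Their proof rests on Stone's asymptotic theory of logspline estimators. We give a short proof that uses none of that theory. We assume quasiuniform knots, a regular fixed design on a compact interval, and a logspline model that approximates the truth. The response either has a continuous positive density on a compact interval or follows a fixed exponential family. One bound on the maximized likelihood, obtained from $\log z\le z-1$ and an orthogonal projection, rules out both overfitting and underfitting.

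**Keywords:** Consistency, Convex duality, Information criteria, Likelihood ratio, Log spline model.

## 1 INTRODUCTION

The consistency of penalized likelihood criteria is well understood for candidates of fixed dimension; see, for example, Nishii (1984) and Haughton (1988). Joo, Casella and Wells (2006), published as Joo, Wells and Casella (2010), considered the comparison of a parametric model with a logspline model (Stone 1990, 1991) that grows with the sample size. Their Theorem 1 is the subject of this paper.

Its difficult part is to show that the maximized log-likelihood of the growing model exceeds the true log-likelihood by at most $O_p(J_1)$. There is no room for a logarithmic loss, since $a(n)$ may diverge arbitrarily slowly. Joo, Casella and Wells embed both candidates in an encompassing model and expand its likelihood. They invoke the convergence of the maximum likelihood estimator (MLE), Lemma 14 of Stone (1990), and Lemma 13 and equation (21) of Stone (1991). Other established treatments of growing models localize the MLE and then use quadratic approximation (Portnoy 1988, Barron and Sheu 1991, Huang 2001), or use metric entropy and chaining (Wong and Shen 1995).

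The proof given here involves no estimator, Taylor expansion or encompassing model. It has two ingredients.

1) We perturb the true density so that it reproduces the observed sufficient statistics. This bounds the likelihood at all parameter values at once.

2) We add a small multiple of the approximation error to the perturbation. This extends the bound to a model that does not contain the truth, so that it serves for both candidates.

**Example 1** *The first ingredient in its simplest form*

Let $y_1,\dots,y_n$ be iid from a member $f$ of an exponential family $\{f_\theta\}$ whose statistics $e_1,\dots,e_J$ are centered and orthonormal under $f$. Put $h=\sum_j\{n^{-1}\sum_i e_j(y_i)\}e_j$. Under $(1+h)f$, each $e_j$ has its sample mean as its expectation. If $h\ge-1$, inequality (9) below shows that every $w=\log(f_\theta/f)$ satisfies
$$\sum_i w(y_i)=n\int w\,(1+h)f\le n\int h^2f .$$
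The right side is the smooth test statistic of Neyman (1937). It is free of $\theta$ and has mean $J$.

The principle behind Example 1 is the classical duality between maximum likelihood and minimum relative entropy under moment constraints (Csiszár 1975). Barron and Sheu (1991) use it for log-density sieves, together with the comparison of supremum and $L^2$ norms that we also need. Chardon, Pathak and Zhivotovskiy (2026) use the same duality for likelihood ratios in logistic regression, and show that a bound of order $J$ can fail for irregular designs. Our contribution is the explicit perturbation in the second ingredient and the resulting proof.

Section 2 describes the models and assumptions. Section 3 states the theorem and outlines the argument. Complete proofs are in the Appendix.

## 2 LOG SPLINE MODELS

The responses $y_1,\dots,y_n\in\mathcal Y$ are independent, and $y_i$ has density $f(\cdot|x_i)$ with respect to a measure $\mu$. The fixed predictors $x_i$ lie in $\mathcal X=[0,1]$. For iid responses without predictors, let $\mathcal X$ be one point and $dx$ its unit mass. Each candidate has the form
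$$f_\theta(y|x)=\exp\{g_\theta(x,y)-c_\theta(x)\},\qquad g_\theta(x,y)=\sum_{j=1}^{p}\sum_{l=1}^{q_j}\theta_{jl}A_{jl}(x)B_j(y), \tag{1}$$
where $\theta$ ranges over the values for which the normalizer $c_\theta$ is finite.

Candidate $\mathcal M_k$ has $J_k=\sum_jq_j$ parameters, log-likelihood $\ell_k(\theta)$, and supremum $\hat\ell_k=\sup_\theta\ell_k(\theta)$. The nonparametric model $\mathcal M_1$ has $J_1\to\infty$, and the parametric model $\mathcal M_2$ is fixed. Write $\ell_0=\sum_i\log f(y_i|x_i)$.

Joo, Casella and Wells refer to Stone (1991) for their regularity conditions without listing them. We make the setting explicit as follows. A *spline space* has fixed degree and $\sigma$-quasiuniform knots, so the ratio of its longest to its shortest knot interval is bounded. *Piecewise continuous* means bounded, and continuous on each of finitely many nondegenerate intervals that partition the domain.

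**(A1) Response.** One of the following holds.

- (a) $\mathcal Y$ is a compact interval, $\mu$ is Lebesgue measure, and $f$ is continuous and positive on $\mathcal X\times\mathcal Y$. The $B_j$ of $\mathcal M_1$ lie in a spline space $\mathcal B_n$, and those of $\mathcal M_2$ are piecewise continuous.
- (b) $f(y|x)\propto\exp\{\eta(x)^{\top}T(y)\}$ lies in a fixed minimal exponential family, and $\eta$ maps $\mathcal X$ continuously into the interior of the natural parameter space. The $B_j$ of both candidates lie in $\mathcal B_n=\operatorname{span}(1,T_1,\dots,T_s)$.

**(A2) Predictor bases.** The $A_{jl}$ of $\mathcal M_1$ lie in a spline space $\mathcal A_n$, and $L_n=\dim\mathcal A_n\cdot\dim\mathcal B_n=O(J_1)$. The $A_{jl}$ of $\mathcal M_2$ are piecewise continuous.

**(A3) Design.** For some constant $C$ and all large $n$,
$$\int\phi^2\,dx\le\frac Cn\sum_{i=1}^n\phi(x_i)^2\qquad(\phi\in\mathcal A_n). \tag{2}$$
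Also, each fixed nondegenerate subinterval of $\mathcal X$ contains a fraction of the $x_i$ that is eventually bounded away from zero.

**(A4) $\mathcal M_1$ converges to the truth.** There are nonrandom $\theta_n$ with $E\{\ell_0-\ell_1(\theta_n)\}=o(n)$.

Setting (a) is Stone's. Setting (b) is included because Joo, Casella and Wells also discuss normal, Poisson and logistic regression.

The second part of (A3) follows from the first when the mesh of $\mathcal A_n$ tends to zero: apply (2) to the sum of the B-splines supported in the subinterval. Some design condition is unavoidable. With step functions in $x$ and quadratics in $y$, a knot interval containing exactly one $x_i$ makes $\hat\ell_1$ infinite.

**Example 2** *Tensor-product logsplines and regression splines*

In Stone's model $J_1=\dim\mathcal A_n(\dim\mathcal B_n-1)$, so $L_n\le2J_1$. When the meshes tend to zero, tensor-product splines approximate $\log f$ uniformly, which gives (A4).

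The normal regression spline with unknown variance falls under (b), with $T=(y,y^2)$, $J_1=\dim\mathcal A_n+1$ and $L_n\le3J_1$. Uniform spline approximation of the continuous mean function gives (A4). Poisson and logistic regression are handled likewise, with $T=y$.

## 3 CONSISTENCY OF INFORMATION CRITERIA IN LOG SPLINE MODELS

We select the candidate with the larger value of
$$IC_k=\hat\ell_k-a(n)J_k,\qquad a(n)>0. \tag{3}$$
The criterion is *consistent* if it selects the better model with probability tending to one. As in Joo, Casella and Wells (2006), there are two cases.

- *Case* (i): $f$ does not belong to $\mathcal M_2$. The better model is $\mathcal M_1$.
- *Case* (ii): $f$ belongs to $\mathcal M_2$. The better model is $\mathcal M_2$.

**Theorem 1** *Under* (A1)–(A4), *the criterion* (3) *is consistent if*
$$\frac{J_1^2}{n}\to0,\qquad\frac{a(n)J_1}{n}\to0\qquad\text{and}\qquad a(n)\to\infty .$$
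*In particular, the first condition holds when $J_1=o(n^{0.5-\delta})$ for some $\delta\in(0,0.5)$.*

**Proof** The details are in Appendix A. Let $d_k$ be the least squares distance from $\log f$ to the linear space underlying $\mathcal M_k$. We show that both candidates satisfy
$$\hat\ell_k-\ell_0\le O_p(J_k)-c\,d_k^2/J_k \tag{4}$$
for a constant $c>0$. In Case (ii), the bound for $k=1$ shows that the gain from $\mathcal M_1$ is smaller than its extra penalty. In Case (i), $d_2^2$ is of order $n$, and the bound for $k=2$ shows that $\mathcal M_2$ loses more than it saves in penalty. ■

Formula (1) also allows very unequal $q_j$, for which $L_n$ can be of order $J_1^2$. In setting (b) this issue does not arise, because $\dim\mathcal B_n$ is fixed. The following result covers it in setting (a).

**Corollary 1** *In setting* (a), *Theorem 1 remains true if $L_n=O(J_1)$ is replaced by $L_n=O(J_1^2)$ and $J_1^2/n\to0$ is replaced by $L_n\log n/n\to0$. The last condition then holds whenever $J_1=o(n^{0.5-\delta})$.*

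**Proof** See Appendix B.

**Remark 1** *Faster growth*

For Stone's tensor-product model, Corollary 1 requires only $J_1\log n=o(n)$ in addition to the two conditions on $a(n)$.

**Remark 2** *The conditions are not necessary*

Consider Case (ii) for normal regression with known variance, full-rank designs and $\mathcal M_2\subset\mathcal M_1$. With $D=J_1-J_2$, the choice $a(n)=1$ (AIC) errs with probability $P(\chi^2_D>2D)\le2/D\to0$. Theorem 1 therefore does not imply the inconsistency statements that accompany it in the original paper, and we do not claim them.

## 4 SUMMARY

Under (A1)–(A4), the consistency theorem of Joo, Casella and Wells follows from the single bound (4). Its proof uses an elementary inequality, an orthogonal projection and second moments. Splines enter the bound only through a comparison of two norms. Unbounded responses are covered in setting (b). A growing spline basis in $y$ on an unbounded range lies outside Stone's setting and is not treated here.

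## APPENDIX

### A Proof of Theorem 1

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$ or $\theta$.

In setting (a), let $I=\mathcal Y$. In setting (b), let $I=\{y:|T(y)|\le R\}$, with $R$ so large that $1,T_1,\dots,T_s$ are linearly independent on $I$ modulo $\mu$-null sets. In both settings $\log f$ is bounded on $\mathcal X\times I$, so $\mu(I)<\infty$. Let $\nu$ be the normalized restriction of $\mu$ to $I$, and let $P_i$ be the law of $y_i$. There is a constant $m>0$ such that
$$d\nu/dP_i\le1/m\qquad\text{for all }i. \tag{5}$$

For functions of $(x,y)$, define
$$\langle u,v\rangle=\sum_i\int u(x_i,y)v(x_i,y)\,\nu(dy),\qquad S(v)=\sum_i\Big\{v(x_i,y_i)-\int v(x_i,y)\,P_i(dy)\Big\}.$$
Let $\|v\|^2=\langle v,v\rangle$ and $\|v\|_\infty=\sup_{\mathcal X\times I}|v|$, so that $\|v\|^2\le n\|v\|_\infty^2$. Center a function by setting $\bar v=v-\int v(x,y)\,\nu(dy)$, and put
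$$V_k=\{\bar g_\theta:\theta\in\mathbb R^{J_k}\},\qquad\lambda=\overline{\log f},\qquad d_k=\inf_{v\in V_k}\|v-\lambda\| .$$

**Lemma 1** *For $k=1,2$,*
$$E\,S(v)^2\le C\|v\|^2\qquad(v\in V_k+\mathbb R\lambda), \tag{6}$$
$$\|v\|_\infty^2\le CJ_k\|v\|^2/n\qquad(v\in V_k). \tag{7}$$
*In Case* (i), *$d_2^2\ge cn$.*

**Proof** By independence, (6) follows from $\int v(x_i,\cdot)^2dP_i\le C\int v(x_i,\cdot)^2d\nu$. This holds in (a) because $f$ is bounded. It holds in (b) because $v(x_i,\cdot)$ lies in the fixed space $\operatorname{span}(1,T)$, on which $L^2(\nu)$ is a norm, and $E|T(y_i)|^2$ is uniformly bounded.

A polynomial $\phi$ of fixed degree satisfies $\sup_U\phi^2\le C|U|^{-1}\int_U\phi^2$ on every interval $U$, by rescaling. The knot intervals of a spline space of dimension $N$ have length at least $c/N$, so its members satisfy $\sup\phi^2\le CN\int\phi^2$. The same inequality holds on $I$ for the fixed space $\mathcal B_n$ of (b), by equivalence of norms. Apply it in $y$ and in $x$ to $v\in V_1\subset\mathcal A_n\otimes\mathcal B_n$, and then use (2):
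$$\|v\|_\infty^2\le CL_n\iint v^2\,dx\,d\nu\le CL_n\|v\|^2/n. \tag{8}$$
This proves (7) for $k=1$.

The space $W=V_2+\mathbb R\lambda$ is fixed and finite dimensional. If $v\in W$ is nonzero, then $\int v(x,y)^2\nu(dy)$ is bounded away from zero on some interval of $x$, so $\liminf\|v\|^2/n>0$ by (A3). The seminorms $n^{-1/2}\|\cdot\|$ are equicontinuous, being dominated by $\|\cdot\|_\infty$. Compactness of the unit sphere of $W$ therefore gives $\|v\|^2\ge cn\|v\|_\infty^2$ on $W$. This proves (7) for $k=2$. In Case (i) we have $\lambda\notin V_2$, so it also gives $d_2^2\ge cn$. ■

**Lemma 2** *If $J_k^2/n\to0$, then* (4) *holds.*

**Proof** Drop the subscript $k$. We use the inequality
$$\rho w\le e^w-1+(\rho-1)^2\qquad(\rho\ge0,\ w\in\mathbb R). \tag{9}$$
It is trivial for $\rho=0$. For $\rho>0$, apply $\log z\le z-1$ to both terms of $\rho w=\rho\log(e^w/\rho)+\rho\log\rho$.

*The perturbation.* Let $\Pi$ be the orthogonal projection onto $V$, and put $r=\Pi\lambda-\lambda$. Then $r\perp V$ and $\|r\|=d$. Since $\|\Pi\lambda\|\le\|\lambda\|\le C\sqrt n$, (7) gives $\|r\|_\infty\le C\sqrt J\le CJ$. Set $t=c_0/J$, with the constant $c_0>0$ so small that $t\le m/2$ and $t\|r\|_\infty\le m/2$.

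Take an orthonormal basis $(e_j)$ of $V$ and put $h=\sum_jS(e_j)e_j$. Then $\langle h,v\rangle=S(v)$ for all $v\in V$. By (6) and (7),
$$E\|h\|^2\le CJ,\qquad E\|h\|_\infty^2\le CJ^2/n\to0 .$$
Hence, with probability tending to one,
$$u=h+tr\quad\text{satisfies}\quad\|u\|_\infty\le m .$$
Fix a sample for which this holds. By (5), the functions $\rho_i=1+u(x_i,\cdot)\,d\nu/dP_i$ are nonnegative.

*The bound.* Take any $\theta$ and let $w=\log(f_\theta/f)$. Integrate (9), with $\rho=\rho_i$, against $P_i$ and sum over $i$. Since $\int e^{w(x_i,\cdot)}dP_i=1$, we obtain from (5) that
$$\sum_i\int w(x_i,\cdot)\,dP_i+\langle u,w\rangle\le\|u\|^2/m. \tag{10}$$
Up to a function of $x$ alone, $w$ equals $v+r$, where $v=\bar g_\theta-\Pi\lambda\in V$. Such a function is annihilated by $S$ and is orthogonal to the centered function $u$. Thus
$$S(w)=S(v)+S(r),\qquad\langle u,w\rangle=S(v)+td^2,\qquad\|u\|^2=\|h\|^2+t^2d^2 .$$
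Now $\ell(\theta)-\ell_0=S(w)+\sum_i\int w(x_i,\cdot)\,dP_i$. When we substitute (10), the term $S(v)$ cancels. Using $t\le m/2$, we are left with
$$\ell(\theta)-\ell_0\le\|h\|^2/m+S(r)-td^2/2 .$$
The right side is free of $\theta$, so it also bounds $\hat\ell-\ell_0$.

If $d=0$, then $S(r)=0$ almost surely. Otherwise $S(r)\le td^2/4+S(r)^2/(td^2)$, and by (6) the last term has mean at most $C/t=O(J)$. Markov's inequality now gives $\hat\ell-\ell_0\le O_p(J)-c_0d^2/(4J)$. ■

*Case* (ii). Here $\hat\ell_2\ge\ell_0$, so Lemma 2 with $k=1$ gives
$$IC_1-IC_2\le O_p(J_1)-a(n)(J_1-J_2).$$
Since $J_1-J_2\ge J_1/2$ eventually and $a(n)\to\infty$, this is negative with probability tending to one.

*Case* (i). Let $Z=\ell_1(\theta_n)-\ell_0$. Then $EZ^+\le Ee^Z=1$, so $E|Z|=2EZ^+-EZ=o(n)$ by (A4). Hence $\hat\ell_1\ge\ell_0-o_p(n)$. Lemmas 1 and 2 with $k=2$ give $\hat\ell_2\le\ell_0-cn+O_p(1)$. Therefore
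$$IC_1-IC_2\ge cn-o_p(n)-a(n)J_1 .$$
Since $a(n)J_1=o(n)$, this is positive with probability tending to one. ■

### B Proof of Corollary 1

For $k=1$, inequality (7) and the growth condition were used only to obtain $\|r\|_\infty\le CJ_1$ and $\|h\|_\infty\to0$ in probability. The first still follows from (8), because $L_n=O(J_1^2)$.

For the second, fix $z\in\mathcal X\times\mathcal Y$ and put $K_z=\sum_je_j(z)e_j$. Then $h(z)=S(K_z)$ and $\|K_z\|^2=K_z(z)\le\|K_z\|_\infty$. By (8), both $\|K_z\|^2$ and $\|K_z\|_\infty$ are therefore at most $CL_n/n$.

Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Chapter 2) states that a sum of independent centered variables, each bounded by $b$ and with total variance at most $\tau$, exceeds $\varepsilon$ in absolute value with probability at most $2\exp\{-\varepsilon^2/(2\tau+2b\varepsilon/3)\}$. Together with (6), it gives
$$P(|h(z)|>\varepsilon)\le2\exp(-c_\varepsilon n/L_n),$$
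where $c_\varepsilon>0$ does not depend on $z$ or $n$.

On each knot rectangle, $h$ is a polynomial of fixed degree. By interpolation, $\|h\|_\infty$ is at most $C$ times the maximum of $|h|$ over $O(L_n)$ nonrandom points. A union bound and $L_n\log n=o(n)$ now give $\|h\|_\infty\to0$ in probability. The rest of Appendix A is unchanged. ■
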